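# Equal-Regret Q-Learning and the Statistical Price of Safe Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a safety constraint makes offline reinforcement learning (RL) statistically harder. Suppose the data are exploratory and that, for every Lagrange multiplier, the optimal Q-function belongs to a known list of $N$ candidates. Each Lagrangian problem can then be solved to accuracy $\varepsilon$ with $\tilde O(\log N/\varepsilon^2)$ samples. We prove that, for fixed horizon and coverage, the constrained problem has minimax sample complexity $\tilde\Theta(\log N/\varepsilon^4)$. The lower bound holds for every algorithm, with two actions, a known cost function and a uniformly random behavior policy. The upper bound is attained by Equal-Regret Q-Learning (ERQ), which trains no cost critic and serves all cost limits at once. We also settle the two neighboring cases. Bellman completeness restores the $\varepsilon^{-2}$ rate, while representing only the optimal safe policy and its critics gives no finite sample bound.

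## 1 Introduction

An operator who wants a better controller for a vehicle or a plant often has to work from old logs, some safe and some not. The new controller must respect a limit on wear or risk, and it cannot be tried before it is deployed. If the logs suffice to optimize any fixed trade-off between reward and cost, do they also suffice to meet the limit?

Xu, Zhan and Zhu (2022) argued that this problem is not solved by putting safe RL and offline RL together. They located the difficulty in evaluating the constraint without rollouts, and proposed Constraints Penalized Q-Learning (CPQ). Later theory has pointed the other way, extending the $\varepsilon^{-2}$ rates of unconstrained RL to constrained problems. Those results, however, assume enough structure to evaluate the cost of the policies that the algorithm produces.

Reward maximization does not need that structure, because a nearly optimal policy has nearly the optimal value. A nearly optimal policy for a Lagrangian can have a very different cost from the optimal one. Our main contribution is the exact price of this difference. The table gives the number of logged transitions needed, up to logarithms, for fixed horizon and coverage.

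| The function class represents | No constraint | With a constraint |
|---|---|---|
| An optimal policy and its exact critics | $\varepsilon^{-2}$ | No finite bound (Theorem 5) |
| The optimal Q-function of every Lagrangian | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ (Theorems 1 and 4) |
| The Bellman backups of every Lagrangian | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ (Theorem 3) |

The $\varepsilon^{-2}$ entries are already unimprovable for two-armed bandits. To our knowledge, the middle row is the first sharp separation between the accuracy exponents of constrained and unconstrained offline RL. It persists for complete trajectories once the horizon is logarithmic in the sample size. The exponent stays at four for any number of constraints (Theorem 2).

## 2 Related Work

### 2.1 Safe Reinforcement Learning

Lagrangian duality reduces planning in a constrained Markov decision process (CMDP) to unconstrained planning (Altman 1999). With a tabular generative model and a small permitted violation, the two problems also have the same sample complexity (Vaswani, Yang and Szepesvári 2022).

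Offline, Chen, Zhang and Wen (2022) obtain an $\varepsilon^{-2}$ rate in the tabular case. Le, Voloshin and Yue (2019) rely on Bellman completeness for policy evaluation. Hong, Li and Tewari (2024) assume realizability of the critics of all policies, together with importance weights. Chemingui et al. (2025) seek to avoid off-policy evaluation by searching over multipliers with an offline RL oracle.

### 2.2 Offline Reinforcement Learning

Fitted Q-iteration is sample-efficient under completeness and concentrability (Chen and Jiang 2019). Xie and Jiang (2021) showed that realizability of $Q^*$ suffices under a stronger coverage condition, which we adopt. Our first step is a variant of their pairwise tournament.

Under weaker coverage, even the unconstrained problem can be intractable (Foster et al. 2022; Liu, Snyder and Wei 2026). Our lower bounds concern a regime where it is easy. They borrow the hidden random partition of states from Foster et al., and the use of a longer horizon to neutralize trajectories from Jia et al. (2024).

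## 3 Preliminary

### 3.1 Background

We consider a CMDP with horizon $H$, a fixed initial state $s_1$, and finite state and action sets. The state set may be arbitrarily large. Rewards $r_h$ and costs $c_h$ are nonnegative, and each sums to at most $1$ along any path. Policies may be randomized and history-dependent.

Let $R(\pi)$ and $C(\pi)$ be the expected total reward and cost. For a feasible limit $l$, put $R^*=\max\{R(\pi):C(\pi)\le l\}$. A policy is **$\varepsilon$-good** if
$$R(\pi)\ge R^*-\varepsilon\qquad\text{and}\qquad C(\pi)\le l+\varepsilon .$$

For $\lambda\in[0,1]$, the Lagrangian reward is
$$u_\lambda=(1-\lambda)r-\lambda c=r-\lambda(r+c).$$
Its expected total is $U_\lambda=R-\lambda X$, where $X=R+C$. Its optimal value functions are $Q^*_\lambda$ and $V^*_\lambda$.

For each step $h$, the dataset has $n$ independent transitions $(s,a,r,c,s')$ with $(s,a)\sim\mu_h$. In *transition data*, different steps are sampled independently. In *trajectory data*, they come from $n$ complete episodes. Our upper bounds hold for both.

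**Assumption 1 (coverage).** For all $h,s,a,s'$, we have $\mu_h(a\mid s)\ge1/\Gamma_A$ and $P_h(s'\mid s,a)\le\Gamma_S\,\mu_{h+1}(s')$. We write $\Gamma=\Gamma_A\Gamma_S$.

This assumption is in force throughout. It is strong, which limits the upper bounds and strengthens the lower bounds. We compare three conditions on function approximation.

- **(A)** A known list of $N$ triples $(\pi,Q_r,Q_c)$ contains an optimal safe policy with its exact reward and cost critics.
- **(B)** For each $\lambda$, a known list $\mathcal F_\lambda$ of at most $N$ sequences $f=(f_1,\dots,f_H)$, with values in $[-1,1]$, contains $Q^*_\lambda$.
- **(C)** For each $\lambda$ and $h$, a known list $\mathcal F_{\lambda,h}$ of at most $N$ functions, with values in $[-1,1]$, contains $\mathbb E[u_\lambda+\max_{a'}f(s',a')\mid s,a]$ for every $f\in\mathcal F_{\lambda,h+1}$. Here $\mathcal F_{\lambda,H+1}=\{0\}$.

Without a constraint only $\lambda=0$ matters, and (A) and (B) both supply a list containing $Q^*$.

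### 3.2 A Naïve Approach

One could learn $Q^*_\lambda$ for many multipliers, fit a cost critic to each greedy policy, and mix the policies to meet the limit.

The trouble is the second step. A learned greedy policy is only nearly optimal, and neither (A) nor (B) says that its critics can be represented. We know its value $(1-\lambda)R-\lambda C$ accurately, but $R$ and $C$ can rise or fall together without changing that value. Section 6 shows that no better critic removes this difficulty.

## 4 Equal-Regret Q-Learning

A policy that loses the same amount under two nearby multipliers has a value of $X$ equal to the magnitude of the slope of $V^*_\lambda(s_1)$ between them. ERQ constructs such policies. For a failure probability $\zeta$, set
$$\alpha=\sqrt{\frac{18\ln(6nHN^2/\zeta)}{n}},\qquad \delta=2H^2\Gamma\alpha,\qquad \frac1\eta=\Big\lceil\sqrt{H/\delta}\,\Big\rceil,\qquad e=21\sqrt{H\delta}.$$
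For a candidate $f$, write $v_h(s)=\max_a f_h(s,a)$ and $v_{H+1}=0$.

**Step 1:** For each $\lambda\in\{0,\eta,\dots,1\}$, we select a candidate from $\mathcal F_\lambda$. Put $\tau_h=2(H-h)\Gamma\alpha$. The test of $f$ against $\tilde f$ at step $h$ is the sample average of
$$\operatorname{sgn}(f_h-\tilde f_h)\;\mathbf 1\{|f_h-\tilde f_h|>\tau_h\}\;\big(f_h-u_\lambda-v_{h+1}(s')\big),\tag{1}$$
where $f_h$ and $\tilde f_h$ are evaluated at $(s,a)$. We select any $f$ whose tests are all at most $\alpha$.

**Step 2:** Let $f,f'$ be the candidates selected for adjacent multipliers $\lambda$ and $\lambda'=\lambda+\eta$. At a state $s$ of step $h$, let $a,a'$ be their greedy actions, and put
$$\Delta=f_h(s,a)-f_h(s,a'),\qquad \Delta'=f'_h(s,a')-f'_h(s,a).$$
The policy $\pi^\lambda$ plays $a$ with probability $\Delta/(\Delta+\Delta')$ and $a'$ otherwise. If both gaps vanish, it plays $a$. Its estimated regrets are equal:
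$$v_h(s)-f_h(s,\pi^\lambda)=v'_h(s)-f'_h(s,\pi^\lambda)=\frac{\Delta\Delta'}{\Delta+\Delta'}\le\frac{\Delta+\Delta'}4,\tag{2}$$
where $0/0=0$. We assign it the estimates
$$\hat X=\frac{v_1(s_1)-v'_1(s_1)}{\eta},\qquad \hat R=v_1(s_1)+\lambda\hat X,\qquad \hat C=(1-\lambda)\hat X-v_1(s_1).\tag{3}$$

**Step 3:** Given $l$, we find the mixture of the policies $\pi^\lambda$ that maximizes $\hat R$ subject to $\hat C\le l+2e$. This is a linear program. One policy is drawn from the mixture at the start of each episode.

**Connections to CPQ.** CPQ fits a cost critic to its policy and inflates it on out-of-distribution actions. ERQ instead fits the policy to a critic. When $f$ and $f'$ are exact, equation (2) makes $(f-f')/\eta$ the exact critic of $\pi^\lambda$ for the signal $r+c$. Only Step 3 uses $l$, so the limit can be changed after training, as Xu et al. also wanted.

**Practical Considerations.** Step 1 enumerates pairs of candidates, but any method satisfying (4) below can replace it. If some policy has cost at most $l-\gamma$ with $\gamma\ge\varepsilon$, an $\varepsilon$-good policy for the limit $l-\varepsilon$ is exactly safe for $l$. A mixing argument bounds its reward loss by $\varepsilon(1+1/\gamma)$.

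> **Algorithm 1: Equal-Regret Q-Learning (ERQ)**
>
> 1. Select a Q-function for each grid multiplier using (1).
> 2. Form the equal-regret policy and estimates (3) for each adjacent pair.
> 3. For any requested limit, return the mixture of Step 3.

## 5 Analysis

We first bound the error of Step 1 and state what Step 3 requires. We then prove the guarantee for ERQ, extend it to several constraints, and treat condition (C).

**Notation.** For a selected candidate, let $D_h(s)=\max_a|f_h(s,a)-Q^*_{\lambda,h}(s,a)|$, with $D_{H+1}=0$.

**Lemma 1.** *Under (B), with probability at least $1-\zeta$, Step 1 finds a candidate for every grid multiplier, and each selected candidate satisfies*
$$\mathbb E_\pi\sum_{h=1}^H D_h(s_h)\le\delta\qquad\text{for every policy }\pi.\tag{4}$$

*Proof.* The grid has at most $3n$ points, and (1) lies in $[-3,3]$. By Hoeffding's inequality and a union bound, all tests are within $\alpha$ of their means with probability at least $1-\zeta$. The tests of $Q^*_\lambda$ have mean zero, so it passes.

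Let $f$ pass, and put $d_h=|f_h-Q^*_{\lambda,h}|$. We show by backward induction that $\mathbb E[D_{h+1}(s')\mid s,a]\le\tau_h$ for all $(s,a)$ at step $h$. This is trivial for $h=H$.

Suppose it holds at $h$, and test $f$ against $Q^*_\lambda$. The Bellman equation and $|v_{h+1}-V^*_{\lambda,h+1}|\le D_{h+1}$ show that the conditional mean of (1) is at least $(d_h-\tau_h)_+$. Hence $\mathbb E_{\mu_h}(d_h-\tau_h)_+\le2\alpha$. Also,
$$D_h(s)\le\tau_h+\sum_a(d_h(s,a)-\tau_h)_+ .$$
By Assumption 1, the mean of $D_h$ after any preceding state and action is at most $\tau_h+2\Gamma\alpha=\tau_{h-1}$. The same calculation gives $D_1(s_1)\le\tau_0$. Summing over $h$ proves (4). ∎

We will use the performance difference identity
$$Z_\lambda(\pi):=V^*_\lambda(s_1)-U_\lambda(\pi)=\mathbb E_\pi\sum_h\big(V^*_{\lambda,h}(s_h)-Q^*_{\lambda,h}(s_h,a_h)\big).\tag{5}$$
Together with (4), it shows that the greedy policy of $f$ has $Z_\lambda\le2\delta$. Thus each unconstrained problem needs only $\tilde O(H^4\Gamma^2\log N/\varepsilon^2)$ samples.

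**Lemma 2.** *Suppose a finite set of policies has reward and cost estimates accurate to $e$. Suppose also that, for each $\lambda\in[0,1]$, some member has $Z_\lambda\le e$. Then Step 3 returns a $3e$-good mixture for every feasible $l$.*

*Proof.* Since $V^*_\lambda(s_1)\ge(1-\lambda)R^*-\lambda l$, for each $\lambda$ some member satisfies
$$(1-\lambda)(R-R^*)+\lambda(l-C)\ge-e.$$
By the minimax theorem, one mixture has both $R\ge R^*-e$ and $C\le l+e$. It is feasible in Step 3 and has $\hat R\ge R^*-2e$. The returned mixture therefore has $R\ge R^*-3e$ and $C\le l+3e$. ∎

**Theorem 1.** *Under (B), with probability at least $1-\zeta$, the output of ERQ is $63\sqrt{H\delta}$-good for all feasible limits simultaneously. Accuracy $\varepsilon$ is therefore reached with*
$$n=\tilde O\!\left(\frac{H^6\Gamma^2\log(N/\zeta)}{\varepsilon^4}\right).$$

*Proof.* Assume (4). We may also assume $\delta\le H$, since every policy is $1$-good. Fix $\pi=\pi^\lambda$, and let $D,D'$ be the errors of $f,f'$.

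The total of $r+c$ lies in $[0,2]$, so $0\le Q^*_\lambda-Q^*_{\lambda'}\le2\eta$. Consequently,
$$\Delta+\Delta'=(f_h-f'_h)(s,a)-(f_h-f'_h)(s,a')\le2\eta+2D_h(s)+2D'_h(s).$$
Let $\hat Z$ be the expected sum, under $\pi$, of the common regret in (2). Then $\hat Z\le H\eta/2+\delta$.

Each term in (5) is within twice the local error of its estimate. Both $Z_\lambda(\pi)$ and $Z_{\lambda'}(\pi)$ are thus within $2\delta$ of $\hat Z$, which gives
$$\max\{Z_\lambda,Z_{\lambda'}\}\le H\eta/2+3\delta,\qquad |Z_\lambda-Z_{\lambda'}|\le4\delta.\tag{6}$$

Since $U_\lambda-U_{\lambda'}=\eta X$,
$$\eta X(\pi)=V^*_\lambda(s_1)-V^*_{\lambda'}(s_1)-(Z_\lambda-Z_{\lambda'}).$$
Each initial value is estimated to within $\delta$, so $|\hat X-X(\pi)|\le6\delta/\eta$. Moreover, $|v_1(s_1)-U_\lambda(\pi)|\le H\eta/2+4\delta$. As $R=U_\lambda+\lambda X$ and $C=(1-\lambda)X-U_\lambda$, the errors of $\hat R$ and $\hat C$ are at most
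$$H\eta/2+10\delta/\eta\le21\sqrt{H\delta}=e.$$

Finally, the regret of a fixed policy is convex in the multiplier. The first bound in (6) therefore holds throughout $[\lambda,\lambda']$, and Lemma 2 applies. ∎

For $k$ constraints, put $m=k+1$, $\mathbf u=(r,-c^1,\dots,-c^k)$ and $\Theta=\{\theta\in\mathbb R_+^m:\|\theta\|_1\le1\}$. Let $Q^*(s,a,\theta)$ be the optimal Q-function for the reward $\theta\cdot\mathbf u$. The next policy passes a budget from step to step, as in Carrara et al. (2019). It divides the budget among next states using a localized Steiner point, a selection rule also used in convex body chasing (Bubeck et al. 2020).

**Theorem 2.** *Suppose a known list of $N$ functions of $(h,s,a,\theta)$, continuous in $\theta$ and valued in $[-1,1]$, contains $Q^*$. For any feasible limits $l_1,\dots,l_k$, one can learn a policy whose reward loss and constraint violations are all $O(\sqrt{kH\delta})$, with probability at least $1-\zeta$. Thus $\tilde O(k^2H^6\Gamma^2\log(N/\zeta)/\varepsilon^4)$ samples suffice.*

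*Proof.* Run Step 1 once, evaluating all terms of (1) at a vector $\theta(s,a)$ that maximizes $|f_h-\tilde f_h|(s,a,\theta)$. The proof of Lemma 1 is unchanged when $d_h$ and $D_h$ include a maximum over $\theta$. Thus (4) holds in this stronger form.

Set $\eta=\sqrt{\delta/(mH)}$. We may assume $m\eta\le1/2$, as the claim is otherwise trivial. Let $\Sigma$ be a finite $\eta$-net, in $\ell_1$, of $\{\theta\in\Theta:\|\theta\|_1=1/2\}$. For $\theta\in\Sigma$ and $\xi$ uniform on $[0,\eta]^m$, define
$$(\mathsf S_\theta\varphi)_i=\frac{\mathbb E[\varphi(\theta+\xi)\mid\xi_i=\eta]-\mathbb E[\varphi(\theta+\xi)\mid\xi_i=0]}{\eta}.$$
This operator is linear and satisfies $\|\mathsf S_\theta\varphi\|_\infty\le2\|\varphi\|_\infty/\eta$. Applying it to the Bellman equation gives
$$\mathsf S_\theta Q^*_h(s,a,\cdot)=\mathbb E\big[\mathbf u+\mathsf S_\theta V^*_{h+1}(s',\cdot)\mid s,a\big].\tag{7}$$

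The functions $Q^*_h(s,a,\cdot)$ and $V^*_h(s,\cdot)$ are support functions of convex sets of achievable return vectors. For such a function, $\mathsf S_\theta\varphi=\mathbb E\nabla\varphi(\theta+\xi)$ is an average of maximizers, so it is achievable.

Each return coordinate ranges over an interval of length one. Given any $\theta_0\in\Theta$ of norm $1/2$, its optimal action $a$ and nearest net point $\theta$ therefore satisfy
$$\theta_0\cdot\mathsf S_\theta Q^*_h(s,a,\cdot)\ge V^*_h(s,\theta_0)-(m+1)\eta.$$
By the minimax theorem, every vector achievable from $s$ is dominated, up to $\iota=2(m+1)\eta$ in each coordinate, by a mixture of the vectors $\mathsf S_\theta Q^*_h(s,a,\cdot)$.

The policy maintains a target $\mathbf y_h$. It draws $(a,\theta)$ from the mixture of the vectors $\mathsf S_\theta f_h(s_h,a,\cdot)$ whose largest coordinate shortfall from $\mathbf y_h$ is smallest. It plays $a$ and sets $\mathbf y_{h+1}=\mathsf S_\theta v_{h+1}(s_{h+1},\cdot)$.

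Initially $\mathbf y_1=(y,-l_1,\dots,-l_k)$, with $y$ as large as possible subject to an estimated shortfall of at most $\iota+2\delta/\eta$. Then $y\ge R^*$, and the shortfall computed with $Q^*$ is at most $\iota+4\delta/\eta$.

For $h\ge2$, the target is within $2D_h(s_h)/\eta$ of an achievable vector. Its estimated shortfall is at most $\iota+4D_h(s_h)/\eta$, so its true shortfall is at most $\iota+6D_h(s_h)/\eta$. Replacing $V^*$ by $v$ in (7) costs a further $2\mathbb E D_{h+1}/\eta$.

Since $\mathbf y_{H+1}=0$, telescoping gives an expected return of at least $\mathbf y_1-H\iota-12\delta/\eta$ in every coordinate. ∎

We return to one constraint. Completeness lets us regress the difference quotient directly, so its error is no longer divided by $\eta$.

**Theorem 3.** *Under (C), one can learn policies that are $O\big(H^2\sqrt{\Gamma\log(nHN/\zeta)/n}\big)$-good for all feasible limits, with probability at least $1-\zeta$.*

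*Proof.* Take $\eta=1/n$ and fit each adjacent pair of multipliers jointly, backward in $h$. Write $g_h=(f_h-f'_h)/\eta$ and $G_h=(v_h-v'_h)/\eta$. Among pairs in $\mathcal F_{\lambda,h}\times\mathcal F_{\lambda',h}$ with $0\le g_h\le2(H-h+1)$, minimize the sample average of
$$\big(f_h-u_\lambda-v_{h+1}(s')\big)^2+\big(g_h-r-c-G_{h+1}(s')\big)^2.$$
Since $0\le G_{h+1}\le2(H-h)$, the pair of exact backups is admissible.

We use the standard consequence of Bernstein's inequality for least squares. If a finite class $\mathcal G$ contains the conditional mean, and its members and the labels are bounded by $B$, the mean squared estimation error is $O(B^2\log(|\mathcal G|/\zeta)/n)$ with probability at least $1-\zeta$.

Take a union bound over steps, grid points and next-step pairs. Both Bellman residuals then have $L^2(\mu_h)$ norm at most $\alpha'=O(H\sqrt{\log(nHN/\zeta)/n})$. Every policy's state-action distribution is at most $\Gamma\mu_h$. Under any policy, each residual therefore has expected absolute sum at most $e_0=H\sqrt\Gamma\alpha'$.

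Form $\pi^\lambda$ as in Step 2. Equation (2) gives $g_h(s,\pi^\lambda)=G_h(s)$ and an estimated regret of at most $H\eta/2$ per step. Telescoping the two residuals yields
$$|X(\pi^\lambda)-\hat X|\le e_0,\qquad |U_\lambda(\pi^\lambda)-v_1(s_1)|\le e_0+H^2\eta/2.$$
Telescoping along an optimal policy gives $V^*_\lambda(s_1)\le v_1(s_1)+e_0$. Since $Z_\lambda(\pi)$ is $2$-Lipschitz in $\lambda$, Lemma 2 applies with $e=2e_0+H^2\eta/2+2\eta$. ∎

**Summary.** An error $\delta$ in the Lagrangian Q-functions costs $O(\delta)$ without a constraint and $O(\sqrt{H\delta})$ with one. Completeness removes the square root. We now show that under realizability no algorithm removes it.

## 6 Hard Instances

### 6.1 Settings

Let $H=L+2$ with $L\ge1$. The actions are $\{0,1\}$, the behavior policy is uniform, and $l=1/8$. At each of steps $2,\dots,L+1$ there are $S$ states, split evenly into hidden types $z=\pm1$. The last step has a state set $Y$, and $\mathbb E_y$ denotes the uniform average over it.

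An instance has an unknown sign $\nu\in\{\pm1\}$ and functions $t,\rho$ on $Y$. They satisfy $|t|\le1/(8L)$, $|\rho|\le1$, and
$$\mathbb E_y[\rho\,\varphi(t)]=0\qquad\text{for every function }\varphi.\tag{8}$$

- **Steps $1,\dots,L$.** Action $a$ earns $a/(2L)$ at no cost. At step $1$, action $1$ leads to type $+1$ and action $0$ to type $-1$. At later steps, action $1$ keeps the type and action $0$ redraws it uniformly. The next state is uniform within its type.
- **Step $L+1$.** There is no reward or cost. Either action leads to $y\in Y$ with probability $(1+z\nu\rho(y)/2)/|Y|$.
- **Step $H$.** Action $a$ has a known cost $c(y,a)\in\{0,1/4\}$. Its reward lies in $[0,1/2]$ and has mean $c(y,a)+a\,t(y)$.

Every $\mu_h$ is uniform, so Assumption 1 holds with $\Gamma=4$. By (8), every policy satisfies
$$R-C\le W^*:=\tfrac12+\mathbb E_y t_+ .$$
In both families below, some policy attains this bound with $C=l$. Hence $R^*=W^*+l$.

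In the *masked instance*, the state labels shown at steps $2,\dots,L+1$ are replaced by independent uniform labels. Goodness there is measured against the same $R^*$. *Blank data* are masked data in which $y$ is also uniform and independent of what precedes it. Their law depends on neither $\rho$ nor $\nu$.

**Lemma 3.** *Fix $n$ and $\varepsilon$, and for trajectory data assume $n\le2^H/800$. Let $S$ be sufficiently large. Suppose an algorithm is $\varepsilon$-good with probability at least $0.9$ for every partition into types. Then, on blank data, its output is $2\varepsilon$-good in the masked instance with probability at least $0.88$.*

*Proof.* At each step, generate the partition by a uniformly random bijection from $\{\pm1\}\times[S/2]$ to the labels. Consider the data together with two independent test episodes of the output $\hat\pi$. At most $2n+2$ states are drawn per step, each with an independent uniform index in $[S/2]$.

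If these indices are distinct, the labels are a uniform sample without replacement, whatever the types are. The whole experiment is therefore within total variation $O(Ln^2/S)$ of its masked version.

Let $R^\circ$ denote masked value, and let $T_1,T_2$ be the two test returns. Then
$$\mathbb E\big(R(\hat\pi)-R^\circ(\hat\pi)\big)^2=\mathbb E\big[(T_1-R^\circ(\hat\pi))(T_2-R^\circ(\hat\pi))\big]=O(Ln^2/S),$$
because the second expectation vanishes in the masked experiment. The same holds for costs. For large $S$, the output on masked data is thus $2\varepsilon$-good in the masked instance with probability at least $0.89$.

Masked transition data are already blank. A masked trajectory can be coupled to a blank one whenever its type has been redrawn. This fails for some trajectory with probability at most $n2^{-(L-1)}\le0.01$. ∎

For a policy $\pi$ in the masked instance, let $\pi^+$ be the policy obtained by forcing its first $L$ actions to be $1$. Let $p(y)$ be the probability that $\pi^+$ plays $1$ at $y$, and let $c_\pi(y)$ be its expected cost there. Neither function depends on $t$, $\rho$ or $\nu$.

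**Lemma 4.** *If $\pi$ is $2\varepsilon$-good in the masked instance for both signs $\nu$, then*
$$\mathbb E_y[t_+-tp]\le8\varepsilon,\qquad |\mathbb E_y[\rho\,c_\pi]|\le12L\varepsilon.$$

*Proof.* Couple $\pi$ and $\pi^+$, and let $q$ be the probability that they separate. On that event, $\pi$ loses at least $1/(2L)$ in the first $L$ steps. At the last step it gains at most $1/(4L)$ in mean reward minus cost. Using (8) and $1+\nu\rho/2\ge1/2$, we get
$$W^*-4\varepsilon\le R(\pi)-C(\pi)\le W^*-\tfrac12\mathbb E_y[t_+-tp]-\frac q{4L}.$$
This proves the first claim and gives $q\le16L\varepsilon$.

Also $C(\pi)\ge R(\pi)-W^*\ge l-2\varepsilon$, so $|C(\pi)-l|\le2\varepsilon$. Since $|C(\pi)-C(\pi^+)|\le q/4$,
$$\Big|\mathbb E_yc_\pi+\tfrac\nu2\mathbb E_y[\rho\,c_\pi]-l\Big|\le6L\varepsilon .$$
Comparing the two signs proves the second claim. ∎

### 6.2 The Fourth Power Is Necessary

The candidates below assign almost the same rewards but disagree about which states are exactly tied. By (8), probability can move between tied states without changing any optimal Q-function. A policy with a predictable cost must therefore treat tied states alike on average. Doing so for two overlapping patterns of ties prevents it from favoring the better states.

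**Theorem 4.** *There is a universal $c_0>0$ with the following property. Let $H\ge3$, let $N\ge2$ be even, and let $\varepsilon\le10^{-4}/H$. Suppose an algorithm is $\varepsilon$-good with probability at least $0.9$ on every two-action instance with $\Gamma=4$ that satisfies both (A) and (B). With transition data,*
$$n\ge\frac{c_0\ln\max\{2,N\varepsilon^2\}}{H^2\varepsilon^4}.$$
*With trajectory data, either this bound holds or $n>2^H/800$.*

For $H=3$ and $N\ge\varepsilon^{-4}$, the bound for transition data matches Theorem 1 up to a constant.

*Proof.* **The family.** Let $J$ be the largest multiple of $8$ not exceeding $1/(768L\varepsilon)$, and put $\omega=600\varepsilon/J$. Then
$$J\ge\frac1{1536L\varepsilon},\qquad \omega\le10^6L\varepsilon^2,\qquad \omega J\le\frac1{8L}.$$
A last state is $y=(i,b)$, where $i\in\{-J+\frac12,\dots,J-\frac12\}$ and $b\in\{\pm1\}^{N/2}$. The $N$ hypotheses are the signed coordinate functions $\chi(b)=\pm b_1,\dots,\pm b_{N/2}$. For each one, define
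$$\sigma=\chi(b)(-1)^{i-1/2},\qquad j=i+\frac\sigma2,\qquad t=\omega j,\qquad \rho=-\sigma\Big(1-\frac{|j|}J\Big).$$
At the last step, action $0$ has zero reward and cost. Action $1$ costs $1/4$ and pays $\frac12\operatorname{Bernoulli}(\frac12+2t)$.

For fixed $b$, the signs $\sigma$ alternate in $i$. Each attained value of $j$ with $|j|<J$ thus belongs to two neighbors with opposite $\rho$. At $|j|=J$ we have $\rho=0$. This proves (8).

**Realizability.** At the last step, $V^*_\lambda$ is a function of $t$. By (8), its expectation is the same from both types. Hence $Q^*_\lambda$ depends on $\chi$ but not on $\nu$ or the partition, and (B) holds.

Consider the policy that plays $1$ for $L$ steps, then plays $1$ at the last step if $t>0$ and $0$ if $t<0$. Since $\Pr(t>0)\le\frac12\le\Pr(t\ge0)$, it can randomize at $t=0$ to have cost $l$. It attains $W^*$, so it is optimal. By (8), its critics also depend only on $\chi$, and (A) holds.

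**One policy serves few hypotheses.** Suppose $\pi$ is $2\varepsilon$-good in the masked instances for $\chi$ and both signs. We have
$$t_+-tp=|t|\,\big|p-\mathbf 1\{i>0\}\big|,$$
and $|t|\ge\omega J/8$ on at least $7/8$ of $Y$. If $\mathbb E_y|p-\mathbf 1\{i>0\}|\ge1/4$, then $\mathbb E_y[t_+-tp]\ge\omega J/64>8\varepsilon$, contrary to Lemma 4. Therefore
$$\mathbb E_y[\operatorname{sgn}(i)\,p]=\tfrac12-\mathbb E_y\big|p-\mathbf 1\{i>0\}\big|>\tfrac14.\tag{9}$$

Since $|j|=|i|+\sigma\operatorname{sgn}(i)/2$, we can write
$$\rho=\frac{\operatorname{sgn}(i)}{2J}-\chi(b)\psi(i),\qquad \psi(i)=(-1)^{i-1/2}\Big(1-\frac{|i|}J\Big).\tag{10}$$
Here $c_\pi=p/4$, so Lemma 4 gives $|\mathbb E_y[\rho p]|\le48L\varepsilon\le1/(16J)$. Combining this with (9) and (10),
$$\mathbb E_y[\chi\psi p]>\frac1{16J}.\tag{11}$$

For a fixed policy, (11) cannot hold for both $\chi$ and $-\chi$. The coordinate functions are orthonormal and $|\psi p|\le1$, so by Bessel's inequality it also holds for at most $256J^2\le\varepsilon^{-2}$ hypotheses. The fraction of hypotheses satisfying (11) is thus at most
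$$\phi=1/\max\{2,N\varepsilon^2\}.$$

**The data cannot identify the hypothesis.** For trajectory data, assume $n\le2^H/800$. Let $\mathbb P_\chi$ be the law of blank data, which is the same for both signs. By Lemma 3, the output is $2\varepsilon$-good for both signs with probability at least $0.76$. It then satisfies (11).

Let $\mathbb P_0$ be the blank law with $t=\omega i$. Its Bernoulli parameters differ from those of $\mathbb P_\chi$ by $\omega$, and all lie in $[1/4,3/4]$. Hence $\mathrm{KL}(\mathbb P_\chi\|\mathbb P_0)\le6n\omega^2$.

Draw $\chi$ uniformly. Event (11) has probability at least $3/4$ with data from $\mathbb P_\chi$, and at most $\phi$ with data from $\mathbb P_0$. Writing $\mathrm{kl}$ for binary relative entropy, the data processing inequality gives
$$6n\omega^2\ge\mathrm{kl}\big(\tfrac34\,\big\|\,\phi\big)\ge\tfrac16\ln(1/\phi).$$
The last inequality holds at $\phi=1/2$. For smaller $\phi$, the derivative of $\mathrm{kl}(\frac34\|\phi)$ with respect to $\ln(1/\phi)$ is at least $1/2$. Substituting $\omega\le10^6L\varepsilon^2$ completes the proof. ∎

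For $N=2$, every $Q^*_\lambda$ in this family is linear in at most three known features per step. A zero-cost policy is known, so the limit is strictly feasible. Every action has behavior probability $1/2$, so there are no out-of-distribution actions to detect.

### 6.3 Representing the Optimal Policy Is Not Enough

**Theorem 5.** *Let $H\ge3$ and $\varepsilon\le1/(200H)$. Consider the two-action instances with $\Gamma=4$ that satisfy (A) with $N=2$. No algorithm is $\varepsilon$-good with probability at least $0.9$ on all of them using any fixed number of transitions, or using at most $2^H/800$ trajectories.*

*Proof.* Take $Y=\{1,2,3,4\}$ and $t=0$, with the last reward equal to the last cost. Set
$$c(1,a)=0,\qquad c(2,a)=\tfrac14,\qquad c(3,a)=c(4,a)=\tfrac a4 .$$
For $\chi=\pm1$, let $\rho_\chi=(1,-1,\chi,-\chi)$, which satisfies (8).

Let $\pi_\chi$ play $1$ for the first $L$ steps. At states $(3,4)$ it plays $(1,0)$ if $\chi=1$ and $(0,1)$ if $\chi=-1$. Its last-step cost has mean $1/8$ and is orthogonal to $\rho_\chi$. It is therefore optimal, and its critics depend on neither $\nu$ nor the partition. This proves (A) with $N=2$.

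Every policy satisfies $\mathbb E_y[(\rho_1+\rho_{-1})c_\pi]=-1/8$. For some $\chi$, it follows that
$$|\mathbb E_y[\rho_\chi c_\pi]|\ge1/16>12L\varepsilon.$$
By Lemma 4, no policy is $2\varepsilon$-good in all four masked instances $(\chi,\nu)$. These instances have the same blank data, so any algorithm succeeds on one of them with probability at most $3/4$. Lemma 3 finishes the proof. ∎

Thus a guarantee for an architecture with an actor and two critics, such as CPQ, needs more than exploratory data and networks that represent the solution exactly.

## 7 Conclusions and Future Work

Under realizability of the Lagrangian Q-functions, a safety constraint raises the sample complexity of offline RL from $\varepsilon^{-2}$ to $\varepsilon^{-4}$, and ERQ attains this rate. The gap closes under Bellman completeness and becomes unbounded if only the optimal safe policy and its critics are represented.

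We have not determined the best dependence on the horizon, the coverage coefficient or the number of constraints. Our procedures enumerate pairs of candidates, and the linear programs of Theorem 2 grow exponentially with $k$. Efficient versions, and the corresponding rates under partial coverage, remain open.

## References

- Altman, E. 1999. *Constrained Markov Decision Processes.* Chapman & Hall/CRC.
- Bubeck, S.; Klartag, B.; Lee, Y. T.; Li, Y.; and Sellke, M. 2020. Chasing nested convex bodies nearly optimally. *SODA.*
- Carrara, N.; Leurent, E.; Laroche, R.; Urvoy, T.; Maillard, O.-A.; and Pietquin, O. 2019. Budgeted reinforcement learning in continuous state space. *NeurIPS.*
- Chemingui, Y.; Deshwal, A.; Fern, A.; Nguyen-Tang, T.; and Doppa, J. R. 2025. Online optimization for offline safe reinforcement learning. *NeurIPS.*
- Chen, F.; Zhang, J.; and Wen, Z. 2022. A near-optimal primal-dual method for off-policy learning in CMDP. arXiv:2207.06147.
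- Chen, J.; and Jiang, N. 2019. Information-theoretic considerations in batch reinforcement learning. *ICML.*
- Foster, D. J.; Krishnamurthy, A.; Simchi-Levi, D.; and Xu, Y. 2022. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT.* arXiv:2111.10919.
- Hong, K.; Li, Y.; and Tewari, A. 2024. A primal-dual-critic algorithm for offline constrained reinforcement learning. *AISTATS.*
- Jia, Z.; Rakhlin, A.; Sekhari, A.; and Wei, C.-Y. 2024. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT.*
- Le, H.; Voloshin, C.; and Yue, Y. 2019. Batch policy learning under constraints. *ICML.*
- Liu, H.; Snyder, B.; and Wei, C.-Y. 2026. On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107.
- Vaswani, S.; Yang, L. F.; and Szepesvári, C. 2022. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270.
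- Xie, T.; and Jiang, N. 2021. Batch value-function approximation with only realizability. *ICML.*
- Xu, H.; Zhan, X.; and Zhu, X. 2022. Constraints penalized Q-learning for safe offline reinforcement learning. *AAAI.* arXiv:2107.09003.
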